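\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}

\newcommand{\Prob}{\ensuremath{1\mid r_j\mid\sum w_jU_j}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\ins}[1]{\textsf{#1}}

\title{Single-Machine Scheduling to Minimize the Number of Tardy Jobs with Few Disjoint Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem \Prob, each of $n$ jobs has a processing time, a weight, and a time window, and one seeks a heaviest set of jobs that a single machine can execute non-preemptively within their windows. Kaul, Mnich, and Molter [IPEC, 2024] solve it in pseudo-polynomial time if the number of distinct release dates or of distinct due dates is constant. We ask whether it is enough that the maximum number $\tau$ of pairwise disjoint windows is constant. This parameter is at most both of those numbers, and it can be $1$ even if all dates are distinct.

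It is enough for short jobs: we solve \Prob{} in time $n^{O(\tau\cdot\pmax)}$, where $\pmax$ is the largest processing time, for arbitrary weights and dates.

Under standard assumptions, neither parameter can be removed from the exponent, even for deciding whether all jobs can be early. For $\tau=1$ and three distinct processing times, this decision problem is strongly $\mathsf{NP}$-hard and, with unary numbers, $\mathsf{XNLP}$-complete parameterized by $\pmax$. For a fixed set of nine processing times, it is $\mathsf{W}[1]$-hard parameterized by $\tau$. The Exponential Time Hypothesis excludes running times $f(\pmax)\,n^{o(\pmax)}$ in the first case and $f(\tau)\,n^{o(\tau/\log\tau)}$ in the second. For $\tau=1$ and two distinct processing times, the decision problem is solvable in polynomial time.
\end{abstract}

\section{Introduction}

A basic task in scheduling is to decide which requests a shared resource should serve when every request is available only for a limited time. In the problem \Prob, each job $j$ has a processing time $p_j$, a weight $w_j$, and a \emph{window} $[r_j,d_j]$ between its release date and its due date. One machine processes the jobs without preemption, and the goal is to minimize the total weight of the jobs that miss their windows. An instance is \emph{feasible} if no job has to miss its window. Formal definitions follow in Section~\ref{sec:prelim}.

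Without release dates, the dynamic program of Lawler and Moore~\cite{LM} runs in pseudo-polynomial time. That case is also polynomial if the number $p_\#$ of distinct processing times is constant~\cite{HKPS}, although it is $\mathsf{W}[1]$-hard parameterized by $p_\#$~\cite{HH}. With release dates, already feasibility is strongly $\mathsf{NP}$-hard~\cite{LRB}. The problem is polynomial for equal processing times~\cite{Baptiste}, and feasibility is polynomial for processing times in $\{1,p\}$~\cite{Sgall}. However, Elffers and de Weerdt~\cite{EW} showed that feasibility is $\mathsf{NP}$-complete for every fixed pair of processing times $p>q>1$. A bound on the largest processing time $\pmax$ therefore has to be combined with a restriction on the windows.

Kaul, Mnich, and Molter~\cite{KMM} restrict the number $r_\#$ of distinct release dates and the number $d_\#$ of distinct due dates. Among other results, they give a pseudo-polynomial algorithm for constant $r_\#$ or constant $d_\#$, and they prove strong $\mathsf{W}[1]$-hardness for $r_\#+d_\#$. Their reduction, like that of Elffers and de Weerdt, cuts the time line into many pieces by separator jobs with pairwise disjoint windows. Having few distinct dates rules out many such separators, but it rules out much else as well. This suggests a question: \emph{is it the number of distinct dates that matters, or only the number of disjoint windows?}

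We write $\tau$ for the maximum number of pairwise disjoint windows. Equivalently, $\tau$ is the minimum number of time points that pierce all windows. We always have $\tau\le\min\{r_\#,d_\#\}$. On the other hand, if every window covers an $\varepsilon$-fraction of the time horizon, then $\tau\le1/\varepsilon$, however many dates there are. Earlier parameterized work on the structure of the windows bounds their slack or the number of windows that overlap at one time~\cite{BNS,WBH}. A small $\tau$ describes the opposite situation, in which the windows overlap heavily. We know of no earlier study of this parameter for \Prob, and of no earlier polynomial-time algorithm even for $\tau=1$ and $\pmax=3$.

\paragraph{Our Contributions.}
For bounded processing times, few disjoint windows suffice for a polynomial-time algorithm.
\begin{itemize}
\item \Prob{} can be solved in time $n^{O(\tau\cdot\pmax)}$, for arbitrary weights and dates (Theorem~\ref{thm:alg}).
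\end{itemize}
For unbounded processing times they do not suffice, and both parameters are needed in the exponent. The following lower bounds hold for feasibility with all numbers in unary. ETH denotes the Exponential Time Hypothesis.
\begin{itemize}
\item For $\tau=1$ and $p_\#=3$, feasibility is $\mathsf{NP}$-hard, and $\mathsf{XNLP}$-hard parameterized by $\pmax$. Under ETH, it cannot be decided in time $f(\pmax)\,n^{o(\pmax)}$ (Theorem~\ref{thm:hard1}).
\item For a fixed set of nine processing times, feasibility is $\mathsf{W}[1]$-hard parameterized by $\tau$. Under ETH, it cannot be decided in time $f(\tau)\,n^{o(\tau/\log\tau)}$ (Theorem~\ref{thm:hard2}).
\end{itemize}
Thus, under ETH, the exponent of our algorithm is optimal up to a constant factor for every fixed $\tau$, and up to a logarithmic factor for every sufficiently large fixed $\pmax$. The algorithm also gives membership in $\mathsf{XNLP}$, so the unary decision problem is $\mathsf{XNLP}$-complete parameterized by $\tau+\pmax$. Finally, three processing times are the fewest for which feasibility with $\tau=1$ is hard, unless $\mathsf{P}=\mathsf{NP}$.
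\begin{itemize}
\item For $\tau=1$ and $p_\#\le2$, feasibility can be decided in polynomial time (Theorem~\ref{thm:two}).
\end{itemize}

The difficulty is visible for $\tau=1$. Jobs that run before the common point should be sorted by release date, and jobs that run after it by due date. The two orders are unrelated, so there is no single order for a dynamic program to follow. We read all such orders side by side and show that they can be interleaved so that only $2\tau\pmax$ jobs have to be remembered at any time. The proof exchanges two job sets of equal total processing time. Klein, Polak, and Rohwedder~\cite{KPR} and Bringmann et al.~\cite{BHKS} used such exchanges to balance parallel machines that share one job order.

Our lower bounds show that each remembered job can store a counter. They borrow separator jobs from~\cite{LRB,KMM}, and from~\cite{EW} the idea of passing information through jobs that may run on either side of a common point.

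\section{Preliminaries}\label{sec:prelim}

\paragraph{Scheduling.}
We write $[k]=\{1,\dots,k\}$, and $p(A)$ for the total processing time of a job set $A$. All input numbers are integers, with $p_j\ge1$ and $w_j\ge0$. A \emph{schedule} consists of a set of \emph{early} jobs and an integer starting time $\sigma(j)$ for each of them. The execution intervals $[\sigma(j),\sigma(j)+p_j]$ must lie in the respective windows and have disjoint interiors. The other jobs are \emph{tardy}; they can be appended at the end, and we ignore them. We discard jobs with $r_j+p_j>d_j$. Running times count an arithmetic operation on input numbers as one step.

\begin{center}
\begin{minipage}{0.93\linewidth}
\Prob\\[2pt]
\textbf{Input:} Jobs $1,\dots,n$ with processing times $p_j$, release dates $r_j$, due dates $d_j$, and weights $w_j$.\\
\textbf{Task:} Find a schedule whose early jobs have maximum total weight.
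\end{minipage}
\end{center}

The decision version asks whether a given weight can be reached. Feasibility is the special case with unit weights and target $n$.

Repeatedly picking the smallest due date among the jobs whose windows are not yet pierced gives the following standard fact.

\begin{observation}\label{obs:pierce}
The minimum number of points that pierce all windows equals $\tau$. Integer piercing points $t_1<\dots<t_\tau$ can be found in polynomial time.
\end{observation}

\paragraph{Counter Automata.}
The class $\mathsf{XNLP}$ contains the problems with parameter $k$ that can be solved nondeterministically in time $f(k)|I|^{O(1)}$ and simultaneously in space $f(k)\log|I|$. Throughout, $f$ is computable. Hardness for this class refers to parameterized logspace reductions and implies $\mathsf{W}[t]$-hardness for all $t$~\cite{BGNS}.

A \emph{counter automaton} with $k$ counters and range $N$, given in unary, is a sequence of $m\ge1$ \emph{checks} $(i,e,i',e')\in[k]\times[N]\times[k]\times[N]$. A vector $y\in[N]^k$ \emph{passes} this check if $y_i\ne e$ or $y_{i'}\ne e'$. A \emph{run} is a coordinatewise nondecreasing sequence $y^1\le\dots\le y^m$ in $[N]^k$ such that $y^\rho$ passes the $\rho$-th check for every $\rho$. Up to shifting the range by one, these are the nondeterministic nondecreasing checking counter machines of Bodlaender et al.

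\begin{theorem}[\cite{BGNS}]\label{thm:nnccm}
Deciding whether a counter automaton has a run is $\mathsf{XNLP}$-complete parameterized by $k$.
\end{theorem}

\paragraph{Constraint Satisfaction.}
An instance $I$ of \textsc{Binary CSP} consists of a graph $G$, a domain $[N]$, and a relation on $[N]$ for each edge. The task is to give the vertices values that satisfy all relations. We write $\tw(G)$ for the treewidth of $G$.

\begin{theorem}[\cite{Grohe,Marx}]\label{thm:csp}
Let $\mathcal G$ be a decidable class of graphs of unbounded treewidth. \textsc{Binary CSP} on graphs $G\in\mathcal G$ is $\mathsf{W}[1]$-hard parameterized by $|V(G)|$. Under ETH, it cannot be solved in time $f(G)\,|I|^{o(\tw(G)/\log\tw(G))}$.
\end{theorem}

A set of pairs of integers is a \emph{monotone matching} if $(a-a')(b-b')>0$ for any two distinct pairs $(a,b)$ and $(a',b')$ in it. A bipartite graph is \emph{3-monotone} if its two vertex classes can be numbered $1,\dots,h$ and $h+1,\dots,H$ so that its edges $(a,b)$, with $a\le h<b$, split into three monotone matchings. Building on Bourgain and Yehudayoff~\cite{BY}, Dujmovi\'c, Sidiropoulos, and Wood constructed 3-monotone expanders, and these have linear treewidth.

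\begin{theorem}[{\cite[Theorem~2 and Section~7]{DSW}}]\label{thm:exp}
There is an $\varepsilon>0$ such that infinitely many 3-monotone bipartite graphs $G$ satisfy $\tw(G)\ge\varepsilon|V(G)|$.
\end{theorem}

\section{Hardness Results}\label{sec:hard}

The reductions in~\cite{EW,KMM} use an unbounded number of disjoint windows, and the one in~\cite{KMM} also uses unboundedly many processing times. We prove the following two theorems. Both hold with all numbers encoded in unary.

\begin{theorem}\label{thm:hard1}
Consider instances with $\tau=1$ and processing times in $\{1,Q,4Q\}$, where $Q$ is part of the input. On these instances, feasibility is $\mathsf{NP}$-hard, and $\mathsf{XNLP}$-hard parameterized by $\pmax$. Under ETH, it cannot be decided in time $f(\pmax)\,n^{o(\pmax)}$.
\end{theorem}

\begin{theorem}\label{thm:hard2}
There is a fixed set of nine processing times for which feasibility is $\mathsf{W}[1]$-hard parameterized by $\tau$. Under ETH, it cannot be decided for this set in time $f(\tau)\,n^{o(\tau/\log\tau)}$.
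\end{theorem}

Both theorems come from one reduction. A \emph{network} with $\kappa$ colors consists of counter automata $1,\dots,H$ with the same range $N$ and the same number $k\ge\kappa$ of counters, together with a set of \emph{links}. For some $h$, the automata $1,\dots,h$ are \emph{senders} and the others are \emph{receivers}. A link $(a,b,\gamma)$ joins a sender $a$ to a receiver $b$ and has a color $\gamma\in[\kappa]$. The links of each color must form a monotone matching.

A \emph{solution} consists of one run for each automaton such that, for every link $(a,b,\gamma)$, the last value of counter $\gamma$ in $b$ is at most its first value in $a$. We set
\[
\Gamma=(\kappa+1)^{\kappa+1},\qquad Q=(k+3)\Gamma,\qquad \pi_\gamma=(\kappa+1)^\kappa+(\kappa+1)^{\gamma-1}\quad(\gamma\in[\kappa]).
\]
Note that $\pi_1+\dots+\pi_\kappa<\Gamma$, and that $\Gamma=1$ if $\kappa=0$.

\begin{proposition}\label{prop:main}
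Fix $\kappa$. Given a network, one can compute in polynomial time a unary scheduling instance that is feasible if and only if the network has a solution. The instance has $\tau\le2H-1$ and processing times in $\{\Gamma,Q,4Q,\pi_1,\dots,\pi_\kappa\}$. For $H=1$, it can be computed in logarithmic space.
\end{proposition}

The main jobs of the construction can run in the left or in the right half of the time line. We call those that run in the right half \emph{selected}. Due dates bound the selected processing time from above along one order of the jobs, and release dates bound it from below along another. We describe these two orders by a program. The program first uses a small auxiliary register. We then replace the register by jobs, and finally translate the program into dates.

\paragraph{The Token Program.}
Fix an automaton with $m$ checks and let $T=k(m+1)$. The automaton has classes $C_{1-k},\dots,C_{T+k}$ of jobs, which we call \emph{tokens}. Each class is empty or consists of $N$ tokens numbered $1,\dots,N$.
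\begin{itemize}
\item The classes $C_1,\dots,C_T$ consist of new tokens with processing time $\Gamma$.
\item Each link $(a,b,\gamma)$ has one \emph{link class} of tokens with processing time $\pi_\gamma$. It is shared: it is the class $C_{\gamma-k}$ of $a$ and the class $C_{T+\gamma}$ of $b$.
\item All other classes are empty.
\end{itemize}
Intuitively, one token is selected from each class, and its number is the value of a counter. The value in $C_{t-k}$ is handed on to $C_t$.

Let $u_t$ be the total processing time of one token from each nonempty class among $C_1,\dots,C_t$. Define $v_t$ in the same way for $C_{1-k},\dots,C_{t-k}$. In particular, $u_0=v_0=0$.

The program is executed on a set $X$ of selected tokens. It has integer registers $u,v$ and a register $z\in\mathbb Z_4$, all initially zero, and uses the following instructions.
\begin{itemize}
\item $\ins{open}(j)$ adds $p_j$ to $u$ if $j\in X$, and $\ins{close}(j)$ adds $p_j$ to $v$ if $j\in X$.
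\item $\ins{inc}$ nondeterministically adds $0$ or $1$ to $z$, and $\ins{dec}$ subtracts $0$ or $1$.
\item $\ins{test}(\zeta,\phi)$ aborts if $z=\zeta$ and $\phi$ is false. Here $\phi$ has the form $u\le\beta$ or $v\ge\beta$ for an integer $\beta$.
\end{itemize}
The set $X$ is \emph{accepted} if some execution reaches the end. We use four abbreviations, where $Z\subseteq\{0,2\}$:
\begin{align*}
\ins{require}(\phi):\quad&\ins{test}(\zeta,\phi)\text{ for all }\zeta\in\mathbb Z_4.\\
\ins{forbid}(\zeta):\quad&\ins{test}(\zeta,u\le-1).\\
\ins{choose}:\quad&\ins{inc};\ \ins{inc};\ \ins{forbid}(1);\ \ins{forbid}(3).\\
\ins{either}_t(Z):\quad&\ins{inc};\ \ins{test}(\zeta,u\le u_{t-1})\text{ and }\ins{test}(\zeta+1,v\ge v_t)\text{ for all }\zeta\in Z;\\
&\ins{dec};\ \ins{forbid}(1);\ \ins{forbid}(3).
\end{align*}
Suppose that $z$ is even. Then $\ins{choose}$ sets $z$ to an arbitrary even value. An execution that gets through $\ins{either}_t(Z)$ leaves $z$ unchanged, and getting through is possible if and only if
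\begin{equation}\label{eq:either}
z\notin Z\quad\text{or}\quad u\le u_{t-1}\quad\text{or}\quad v\ge v_t.
\end{equation}

The program consists of blocks $t=1,\dots,T+k$. Write $t=\rho k+i$ with $i\in[k]$, and call $\rho\in\{0,\dots,m+1\}$ the \emph{round} of block $t$. For $e\in[N]$ we define $Z_{t,e}\subseteq\{0,2\}$ as follows. It contains $0$ if $\rho\in[m]$ and the $\rho$-th check begins with the pair $(i,e)$. It contains $2$ if $\rho\in[m]$ and that check ends with $(i,e)$. Block $t$ is the following, where opening or closing a token of an empty class is skipped.
\begin{enumerate}
\item If $i=1$, then $\ins{choose}$.
\item For $e=1,\dots,N$:
\begin{enumerate}
\item $\ins{open}$ token $e$ of $C_t$; $\ins{require}(u\le u_t)$; $\ins{either}_t(Z_{t,e})$;
\item $\ins{close}$ token $e$ of $C_{t-k}$; $\ins{either}_t(\{0,2\})$.
\end{enumerate}
\item $\ins{require}(v\ge v_t)$.
\item If $t=T+k$, then $\ins{choose}$; $\ins{forbid}(2)$.
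\end{enumerate}
Call $X$ \emph{admissible} if it contains exactly one token from each link class of the automaton. Let $c_t=(t-1-k)\Gamma$.

\begin{lemma}\label{lem:narrow}
Let $X$ be admissible.
\begin{enumerate}
\item[(a)] Whenever an execution reaches an instruction of block $t$, both $u$ and $v$ lie in $[c_t,c_t+Q)$.
\item[(b)] If $X$ is accepted, then it contains exactly one token of each nonempty class, and every accepting execution ends with $u=u_{T+k}$, $v=v_{T+k}$, and $z=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in[T]$, let $n_t=|X\cap(C_1\cup\dots\cup C_t)|$. An execution that completes block $t$ has passed $\ins{require}(u\le u_t)$ after opening all of $C_t$, so $n_t\le t$. An execution that completes block $t+k$ has passed $\ins{require}(v\ge v_{t+k})$. The link classes contribute equally to both sides of this inequality, so $n_t\ge t$. Together with step~4, this proves~(b).

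For (a), consider an execution in block $t$. If $t\le k+1$, then $u,v\ge0\ge c_t$. Otherwise block $t-1$ has been completed, and so $u,v\ge\Gamma n_{t-1-k}\ge c_t$.

For the upper bounds, note that $c_t+Q=(t+2)\Gamma$. Every $\ins{open}$ adds at most $\Gamma$ and is followed by a $\ins{require}$, so $u\le u_t+\Gamma<(t+2)\Gamma$. The link classes contribute less than $\Gamma$ to $v$. The other classes contribute nothing if $t\le k$, and at most $\Gamma n_{t-k}\le(t-k)\Gamma$ otherwise. Hence $v<(t+2)\Gamma$.
\end{proof}

\begin{lemma}\label{lem:run}
Select one token, with number $x_t$, from each link class $C_t$ of the automaton. This selection extends to an accepted admissible set if and only if the automaton has a run with $x_{\gamma-k}\le y^1_\gamma$ for each link class $C_{\gamma-k}$ and $y^m_\gamma\le x_{T+\gamma}$ for each link class $C_{T+\gamma}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:narrow}(b), it suffices to consider sets with exactly one token, numbered $x_t$, in every nonempty class $C_t$. For empty classes, put $x_t=0$ if $t\le0$ and $x_t=N+1$ if $t>T$. Such a set passes all $\ins{require}$ instructions.

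Consider iteration $e$ of block $t$. At both calls of $\ins{either}$, we have $u\le u_{t-1}$ if and only if $x_t>e$. The inequality $v\ge v_t$ means $x_{t-k}<e$ at the first call and $x_{t-k}\le e$ at the second. By~\eqref{eq:either}, the second call can be passed for all $e$ if and only if $x_{t-k}\le x_t$. Given this inequality, the first call is blocked if and only if $z\in Z_{t,e}$ and $x_{t-k}=x_t=e$. The value $z\in\{0,2\}$ is chosen once per round. So the set is accepted if and only if the following two conditions hold.
\begin{enumerate}
\item[(i)] $x_{t-k}\le x_t$ for all $t\in[T+k]$.
\item[(ii)] For all $\rho\in[m]$, if $(i,e,i',e')$ is the $\rho$-th check, then one of $x_{(\rho-1)k+i},x_{\rho k+i}$ differs from $e$, or one of $x_{(\rho-1)k+i'},x_{\rho k+i'}$ differs from $e'$.
\end{enumerate}
Suppose they hold. By (ii), we can choose $y^\rho_i\in\{x_{(\rho-1)k+i},x_{\rho k+i}\}$ for all $i$ so that $y^\rho$ passes the $\rho$-th check. By (i), this is a run that satisfies the stated inequalities. Conversely, given such a run, the values $x_i=y^1_i$ and $x_{\rho k+i}=y^\rho_i$ for $i\in[k]$ and $\rho\in[m]$ satisfy (i) and (ii).
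\end{proof}

\paragraph{The Plain Program.}
We now replace the register $z$ by \emph{control jobs} with processing times $Q$ and $4Q$. Each control job is opened and immediately closed. Let $Qg$ be the total processing time of the control jobs selected so far. The selected opened jobs then have total processing time $\hat u=Qg+u$, and the selected closed jobs have total processing time $\hat v=Qg+v$. The \emph{plain program} consists only of $\ins{open}$ and $\ins{close}$ instructions and of unconditional \emph{assertions} $\hat u\le\beta$ and $\hat v\ge\beta$.

While translating, we maintain two integers $\ell$ and $o$. They are initially zero and do not depend on the selection. The invariant will be
\begin{equation}\label{eq:inv}
\ell\le g\le\ell+3\qquad\text{and}\qquad z\equiv g-o\pmod 4.
\end{equation}
A \emph{shift} in block $t$ adds a control job with processing time $4Q$, increases $\ell$ by one, and then asserts
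\[
\hat u\le Q(\ell+4)+c_t-1\qquad\text{and}\qquad\hat v\ge Q\ell+c_t.
\]
We copy $\ins{open}$ and $\ins{close}$, and translate the other instructions of block $t$ as follows.
\begin{itemize}
\item $\ins{inc}$: add a control job with processing time $Q$, and shift.
\item $\ins{dec}$: do the same, and increase $o$ by one.
\item $\ins{test}(\zeta,u\le\beta)$: shift until $\ell+3-o\equiv\zeta\pmod4$, and assert $\hat u\le Q(\ell+3)+\max\{\beta,c_t-1\}$.
\item $\ins{test}(\zeta,v\ge\beta)$: shift until $\ell-o\equiv\zeta\pmod4$, and assert $\hat v\ge Q\ell+\min\{\beta,c_t+Q\}$.
\end{itemize}
At the end, let $g^*$ be the element of $\{\ell,\dots,\ell+3\}$ that is congruent to $o$ modulo $4$. We append the two assertions
\[
\hat u\le u^*:=Qg^*+u_{T+k}\qquad\text{and}\qquad\hat v\ge v^*:=Qg^*+v_{T+k}.
\]

\begin{lemma}\label{lem:plain}
An admissible set of tokens is accepted if and only if it can be extended by control jobs to a selection that satisfies all assertions of the plain program.
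\end{lemma}

\begin{proof}
We use induction along the token program. The claim is that the choices of control jobs that satisfy the assertions so far correspond to the executions that have not aborted so far, and that~\eqref{eq:inv} holds for them.

There is nothing to show for $\ins{open}$ and $\ins{close}$. Consider another instruction in block $t$. By Lemma~\ref{lem:narrow}(a), we have $u,v\in[c_t,c_t+Q)$. Hence the two assertions of a shift hold if and only if $\ell\le g\le\ell+3$ for the new value of $\ell$. Suppose that $\ell\le g\le\ell+4$ before a shift. Then exactly one decision about its control job satisfies the assertions, namely to select it if and only if $g=\ell$. This restores the bounds in~\eqref{eq:inv} and does not change $g$ modulo $4$. It follows that $\ins{inc}$ and $\ins{dec}$ are simulated correctly.

For $\ins{test}(\zeta,u\le\beta)$, after the shifts we have $z=\zeta$ if and only if $g=\ell+3$. In that case the assertion reads $u\le\max\{\beta,c_t-1\}$, which is equivalent to $u\le\beta$ because $u\ge c_t$. Otherwise $g\le\ell+2$, so $\hat u\le Q(\ell+3)+c_t-1$ and the assertion holds.

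For $\ins{test}(\zeta,v\ge\beta)$, after the shifts we have $z=\zeta$ if and only if $g=\ell$. In that case the assertion is equivalent to $v\ge\beta$ because $v<c_t+Q$. Otherwise $g\ge\ell+1$, so $\hat v\ge Q\ell+c_t+Q$ and the assertion holds.

Finally, by Lemma~\ref{lem:narrow}(b), every accepting execution has $g=g^*$ and satisfies the last two assertions with equality.
\end{proof}

\paragraph{The Scheduling Instance.}
Consider the plain program of automaton $s$. Let $\beta_1,\dots,\beta_q$ be the right-hand sides of its assertions on $\hat u$, in order. Each assertion on $\hat v$ is equivalent to an upper bound on the total processing time of the \emph{unselected} jobs closed so far. Let $\beta'_1,\dots,\beta'_{q'}$ be these upper bounds, in order. Let $M$ be the least multiple of $\Gamma$ that exceeds all numbers $2|\beta_i|$ and $2|\beta'_i|$. Then the sequences
\[
D_i=iM+\beta_i\qquad\text{and}\qquad D'_i=iM+\beta'_i
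\]
are positive and strictly increasing.

Automaton $s$ gets a \emph{left section} $I^-_s$ of length $D'_{q'}$ and a \emph{right section} $I^+_s$ of length $D_q$. Starting at time zero, we place the sections in the nested order
\[
I^-_1,\ I^-_2,\ \dots,\ I^-_H,\ I^+_H,\ \dots,\ I^+_2,\ I^+_1.
\]
Between two consecutive sections we leave a gap of length $\Gamma$. This gap is the window of a \emph{separator job} with processing time $\Gamma$. The other jobs get the following dates.
\begin{itemize}
\item A job opened by program $s$ is due $D_i$ time units after the start of $I^+_s$, where $i$ is the index of the first assertion on $\hat u$ after its opening.
\item A job closed by program $s$ is released $D'_i$ time units before the end of $I^-_s$, where $i$ is the index of the first assertion on $\hat v$ after its closing.
\item For each $i\in[q]$, we add $M/\Gamma$ \emph{right padding jobs} with processing time $\Gamma$. They are released at the start of the gap before $I^+_s$ and are due $D_i$ time units after the start of $I^+_s$.
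\item For each $i\in[q']$, we add $M/\Gamma$ \emph{left padding jobs} with processing time $\Gamma$. They are released $D'_i$ time units before the end of $I^-_s$ and are due at the end of the gap after $I^-_s$.
\end{itemize}
Every token and every control job is opened once and closed once in the whole network, so all windows are defined. Every window contains a gap, and hence $\tau\le2H-1$.

\begin{observation}\label{obs:edd}
Fix a selection for program $s$. Its selected opened jobs and its right padding jobs can all be early within $I^+_s$ if and only if all assertions on $\hat u$ hold. Its unselected closed jobs and its left padding jobs can all be early within $I^-_s$ if and only if all assertions on $\hat v$ hold.
\end{observation}

Indeed, the jobs of the first group are released before $I^+_s$ starts. Those that are due within its first $D_i$ time units have total processing time $iM+\hat u$, with $\hat u$ evaluated at the $i$-th assertion. So the first claim follows by scheduling in order of due dates. The second claim is symmetric.

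Let $J_s$ consist of the padding jobs of $s$ and the jobs closed by program $s$. These sets partition the jobs other than separators, and link tokens belong to the set of their sender. Let $E_s<\Gamma$ be the sum of $\pi_\gamma$ over the links at $s$. The last two assertions give
\begin{equation}\label{eq:len}
|I^-_s|+|I^+_s|=p(J_s)+u^*-v^*=
\begin{cases}p(J_s)-E_s&\text{if $s$ is a sender,}\\ p(J_s)+E_s&\text{if $s$ is a receiver.}\end{cases}
\end{equation}
For a receiver, $v^*$ and all processing times in $J_s$ are multiples of $\Gamma$, and therefore so is $|I^-_s|$.

The windows allow jobs to run in the sections of other automata. The next lemma shows that this happens only as intended.

\begin{lemma}\label{lem:route}
Consider a schedule in which all jobs are early. For every link $(a,b,\gamma)$, exactly one token of its class runs in $I^+_b$. Apart from these tokens, every job of $J_s$ runs in $I^-_s$ or $I^+_s$, for all $s$.
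\end{lemma}

\begin{proof}
The separators force every other job to run within one section. Summing~\eqref{eq:len} over all $s$ shows that there is no idle time. A job of $J_s$ can run only in sections of automata $s'\ge s$. If $s'>s$, we call it a \emph{guest} of $s'$.

We first show, by downward induction on $b$, that all guests of a receiver $b$ are link tokens. The set $J_b$ contains no link tokens, so by induction all of it runs in the sections of $b$. By~\eqref{eq:len}, the guests of $b$ have total processing time $E_b<\Gamma$. Hence they are link tokens.

The guests in $I^-_b$ have a total processing time that is both a multiple of $\Gamma$ and less than $\Gamma$. So all guests of $b$ run in $I^+_b$. There are at most $\kappa$ of them, since each $\pi_\gamma$ exceeds $(\kappa+1)^\kappa$. Thus no carries occur when their processing times are added in base $\kappa+1$. Comparing digits with $E_b$ shows that $b$ has exactly one guest of color $\gamma$ for each link $(a,b,\gamma)$ at $b$, and no other guests. Denote this guest by $j(a,b,\gamma)$.

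The token $j(a,b,\gamma)$ belongs to the class of some link $(a',b',\gamma)$. It is due in $I^+_{b'}$ and runs in $I^+_b$, so $b'\le b$. Monotonicity gives $a'\le a$, that is, $j(a,b,\gamma)\in J_1\cup\dots\cup J_a$.

Now fix a sender $s$. The sections of $1,\dots,s$ are filled with jobs of $J_1\cup\dots\cup J_s$ only. By~\eqref{eq:len}, the jobs of this union that run elsewhere have total processing time $E_1+\dots+E_s$. The tokens $j(a,b,\gamma)$ with $a\le s$ are such jobs and already reach this total. So there are no others.

Applied with $s=a-1$ (if $a>1$), this shows that $j(a,b,\gamma)\notin J_1\cup\dots\cup J_{a-1}$. Hence this token belongs to the class of $(a,b,\gamma)$. The same statement shows that no further job leaves the sections of its sender.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that the network has a solution. For each link $(a,b,\gamma)$, select the token whose number is the last value of counter $\gamma$ in $b$. By Lemmas~\ref{lem:run} and~\ref{lem:plain}, this extends to a selection that satisfies the assertions of all programs. Observation~\ref{obs:edd} then gives a schedule in which all jobs are early.

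Conversely, take such a schedule and select the tokens and control jobs that run in right sections. A token of link $(a,b,\gamma)$ cannot run in $I^+_a$, because it is due earlier. By Lemma~\ref{lem:route}, the selection is therefore admissible for every automaton. Moreover, each selected job runs in the right section of the program that opens it, and each unselected job runs in the left section of the program that closes it. By Observation~\ref{obs:edd}, all assertions hold.

Lemmas~\ref{lem:plain} and~\ref{lem:run} now give a run for every automaton. For each link $(a,b,\gamma)$, the number of its selected token is at least the last value of counter $\gamma$ in $b$ and at most its first value in $a$. So the runs form a solution.

For fixed $\kappa$, the lengths of the programs and all numbers are polynomial in the size of the network. For $H=1$, each date can be computed by regenerating the program with a constant number of polynomially bounded counters, which takes logarithmic space.
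\end{proof}

To impose constraints on a single vector, we repeat them, as in~\cite{LMS}. A nondecreasing sequence in $[N]^k$ changes fewer than $kN$ times, which gives the following.

\begin{observation}\label{obs:repeat}
Let an automaton consist of $kN$ consecutive copies of a list of checks. Then every run contains a vector that passes all checks of the list. Conversely, every such vector yields a constant run.
\end{observation}

\begin{proof}[Proof of Theorem~\ref{thm:hard1}]
Apply Proposition~\ref{prop:main} with $H=1$ and $\kappa=0$. The resulting instance has $\tau=1$ and processing times in $\{1,k+3,4(k+3)\}$. Hence $\mathsf{XNLP}$-hardness follows from Theorem~\ref{thm:nnccm}.

For the other claims, take an instance of \textsc{Clique} with vertex set $[N]$ and clique size $2\le k\le N$. List the checks $(i,e,i',e')$ with $i<i'$ for which $e$ and $e'$ are equal or nonadjacent. By Observation~\ref{obs:repeat}, repeating this list gives an automaton that has a run if and only if there is a $k$-clique. The scheduling instance has size $N^{O(1)}$ and $\pmax=O(k)$. The claims follow because \textsc{Clique} is $\mathsf{NP}$-hard and, under ETH, has no algorithm with running time $f(k)N^{o(k)}$~\cite{CHKX}.
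\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard2}]
Let $\mathcal G$ be the class of 3-monotone bipartite graphs with $\tw(G)\ge\varepsilon|V(G)|$, for a rational $\varepsilon$ as in Theorem~\ref{thm:exp}. This class is decidable and has unbounded treewidth. Take an instance of \textsc{Binary CSP} on $G\in\mathcal G$ with domain $[N]$, where $N\ge2$. In time depending only on $G$, find a vertex numbering and monotone matchings $M_1,M_2,M_3$ that partition the edges.

We build a network with $k=7$ and $\kappa=6$ that has one automaton per vertex. Counter $7$ represents the value of the vertex. Each automaton repeats, as in Observation~\ref{obs:repeat}, checks that express the following conditions for $c\in[3]$.
\begin{itemize}
\item At every vertex, $y_{c+3}=N+1-y_c$.
\item At a sender, $y_c=y_7$.
\item At a receiver $b$ with an edge $(a,b)\in M_c$, the pair $(y_c,y_7)$ satisfies the relation of this edge.
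\end{itemize}
Each edge $(a,b)\in M_c$ gives the two links $(a,b,c)$ and $(a,b,c+3)$.

A satisfying assignment yields a solution with constant runs. Conversely, given a solution, take from the run of each vertex $s$ a vector $y^{(s)}$ that meets all its conditions. For $(a,b)\in M_c$, the two links give $y^{(b)}_c\le y^{(a)}_c$ and $y^{(b)}_{c+3}\le y^{(a)}_{c+3}$. Hence $y^{(b)}_c=y^{(a)}_c=y^{(a)}_7$, and the values $y^{(s)}_7$ satisfy all relations.

Proposition~\ref{prop:main} produces an instance of polynomial size with nine fixed processing times and $\tau<2|V(G)|=O(\tw(G))$. Both claims now follow from Theorem~\ref{thm:csp}.
\end{proof}

\section{\boldmath $1\mid r_j\mid\sum w_jU_j$ parameterized by $\tau+\pmax$}\label{sec:alg}

We turn to our main algorithmic result.

\begin{theorem}\label{thm:alg}
The problem \Prob{} can be solved in time
\[
(n+1)^{2\tau\pmax}\cdot(n\pmax+1)^{O(\tau)}=n^{O(\tau\cdot\pmax)}.
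\]
With all numbers in unary, its decision version is in $\mathsf{XNLP}$ parameterized by $\tau+\pmax$.
\end{theorem}

Write $P=\pmax$, and fix piercing points $t_1<\dots<t_\tau$ as in Observation~\ref{obs:pierce}. An early job $j$ \emph{overlaps} $t_i$ if $\sigma(j)<t_i<\sigma(j)+p_j$. Like Kaul et al.~\cite{KMM}, we begin by guessing the overlaps. A \emph{frame} is a schedule in which every early job overlaps a piercing point. There are at most $(nP+1)^\tau$ frames.

Fix a frame, and let $J$ be the set of jobs that it does not use. Let $[\alpha_i,\omega_i]$ be the execution interval of the job that overlaps $t_i$, and let $\alpha_i=\omega_i=t_i$ if there is no such job. Both $\alpha_i$ and $\omega_i$ are nondecreasing in $i$.

Each point $t_i$ has two \emph{sides}. Side $2i-1$ will be filled backwards from $\alpha_i$, and side $2i$ forwards from $\omega_i$. For $j\in J$, let $t_a$ and $t_b$ be the first and the last piercing point in its window, and put $\lambda_j=2a-1$ and $\rho_j=2b$. Every side $s$ has a list $L_s$:
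\begin{itemize}
\item For $s=2i-1$, the list contains the jobs with $\lambda_j=s$, by nonincreasing release date. If $j$ is its $\theta$-th job, we put $\delta_s(\theta)=\max\{0,\alpha_i-r_j\}$.
\item For $s=2i$, the list contains the jobs with $\rho_j=s$, by nondecreasing due date. If $j$ is its $\theta$-th job, we put $\delta_s(\theta)=\max\{0,d_j-\omega_i\}$.
\end{itemize}
Thus every job of $J$ has exactly two \emph{entries} in the lists. Its \emph{rank} $\rk_s(j)$ is its index in $L_s$, or $n+1$ if $j$ is not in $L_s$.

An \emph{assignment} $\varphi$ maps each job $j$ of some subset of $J$ to a side with $\lambda_j\le\varphi(j)\le\rho_j$. Let $\ell_s(\theta)$ be the total processing time of the jobs with $\varphi(j)=s$ and $\rk_s(j)\le\theta$. The assignment is \emph{valid} if
\begin{align}
\ell_s(\theta)&\le\delta_s(\theta)&&\text{for all $s\in[2\tau]$ and $1\le\theta\le|L_s|$,}\label{eq:v1}\\
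\ell_{2i}(n+1)+\ell_{2i+1}(n+1)&\le\max\{0,\alpha_{i+1}-\omega_i\}&&\text{for all $1\le i<\tau$.}\label{eq:v2}
\end{align}

\begin{lemma}\label{lem:assign}
The early jobs of a schedule that overlap no piercing point are the domain of a valid assignment, for the frame formed by the other early jobs. Conversely, every frame and valid assignment yield a schedule in which the jobs of the frame and the assigned jobs are early.
\end{lemma}

\begin{proof}
Put $t_0=\omega_0=-\infty$ and $t_{\tau+1}=\alpha_{\tau+1}=\infty$. An early job that overlaps no piercing point runs within some interval $[\omega_i,\alpha_{i+1}]\subseteq[t_i,t_{i+1}]$. Its window contains a piercing point, so it contains $t_i$ or $t_{i+1}$. Assign the job to side $2i$ if its window contains $t_i$, and to side $2i+1$ otherwise. Then~\eqref{eq:v2} holds. The jobs counted in $\ell_{2i}(\theta)$ run between $\omega_i$ and the due date of the $\theta$-th job of $L_{2i}$. This gives~\eqref{eq:v1} for even sides, and odd sides are symmetric.

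Conversely, place the jobs of each side consecutively in order of rank, forwards from $\omega_i$ for side $2i$ and backwards from $\alpha_i$ for side $2i-1$. By~\eqref{eq:v2} and the monotonicity of $\alpha_i$ and $\omega_i$, no two jobs conflict. A job $j$ on side $2i$ has $r_j\le t_i\le\omega_i$, so it respects its release date. If $\rho_j=2i$, then it meets its due date by~\eqref{eq:v1}. Otherwise $d_j\ge t_{i+1}\ge\alpha_{i+1}$, and it meets its due date by~\eqref{eq:v2}. Odd sides are again symmetric.
\end{proof}

We need a well-known pigeonhole fact; see~\cite[Lemma~1]{BHKS} for a variant.

\begin{lemma}\label{lem:sum}
Any two sequences of $P$ numbers from $[P]$ have nonempty subsequences with the same sum.
\end{lemma}

\begin{proof}
Let $0=a_0<\dots<a_P$ and $0=b_0<\dots<b_P$ be the prefix sums, where without loss of generality $a_P\le b_P$. For each $i$, let $h(i)$ be the least index with $b_{h(i)}\ge a_i$. The $P+1$ differences $b_{h(i)}-a_i$ lie in $\{0,\dots,P-1\}$, so they coincide for some $i<i'$. Then $a_{i'}-a_i=b_{h(i')}-b_{h(i)}>0$.
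\end{proof}

The algorithm reads all lists from front to back. A \emph{position} is a vector $(\theta_1,\dots,\theta_{2\tau})$, which states that the first $\theta_s$ entries of each list $L_s$ have been read. Side $s$ is \emph{unfinished} if $\theta_s<|L_s|$. A \emph{scan} starts at the zero vector and reads one entry at a time until all sides are finished.

Given an assignment $\varphi$ and a position, a job $j$ is \emph{pending on side $s$} if $\varphi(j)=s$, the job has an entry in $L_s$ that has been read, and its other entry has not been read. These are the jobs that the algorithm must remember in order not to use them twice. The key step is that few of them are needed.

\begin{lemma}\label{lem:scan}
For every valid assignment, there are a valid assignment with the same domain and a scan during which no side ever has more than $P$ pending jobs.
\end{lemma}

\begin{proof}
Among the valid assignments with the given domain, let $\varphi$ maximize
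\[
\Phi(\varphi)=\sum_j p_j\cdot\rk_{\varphi(j)}(j).
\]
We claim that at every position with an unfinished side, some unfinished side has fewer than $P$ pending jobs. Reading the next entry of this side adds at most one pending job there and none elsewhere. So the claim yields the desired scan.

Suppose that at some position every unfinished side has at least $P$ pending jobs. A job $j$ that is pending on an odd side $s$ has $\lambda_j=s$, and its unread entry lies on the unfinished side $\rho_j>s$. Hence the last unfinished side is even. Symmetrically, the first unfinished side is odd. So there are unfinished sides $s<s'$, with $s$ odd and $s'$ even, such that no side between them is unfinished.

Let $j$ be pending on $s$. Since side $\rho_j$ is unfinished, we have $\rho_j\ge s'$, and so $j$ may be assigned to $s'$. Moreover, $\rk_{s'}(j)>\theta_{s'}$: either $\rho_j=s'$ and the entry of $j$ there is unread, or $j$ is not in $L_{s'}$. Symmetrically, every job pending on $s'$ may be assigned to $s$ and has rank greater than $\theta_s$ there.

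By Lemma~\ref{lem:sum}, there are nonempty sets $B$ and $B'$ of jobs pending on $s$ and on $s'$, respectively, with $p(B)=p(B')$. Move $B$ to $s'$ and $B'$ to $s$. On side $s$, jobs of rank at most $\theta_s$ are replaced by jobs of rank greater than $\theta_s$ with the same total processing time. Hence no value $\ell_s(\theta)$ increases, and the contribution of side $s$ to $\Phi$ strictly increases. The same holds for $s'$. The new assignment is valid and contradicts the choice of $\varphi$.
\end{proof}

For the fixed frame, we now define an acyclic graph. A \emph{state} consists of a position, two numbers $x_s,y_s\in\{0,\dots,nP\}$ for each side $s$, and a set $S$ of at most $2\tau P$ jobs. Here $x_s$ and $y_s$ are the loads assigned to $s$ so far by jobs inside and outside $L_s$, respectively. In the initial state, all numbers are zero and $S$ is empty.

An arc reads the next job $j$ of some list $L_s$ and acts as follows.
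\begin{itemize}
\item If the other entry of $j$ is unread, the arc either does nothing more, or it assigns $j$ to $s$. In the latter case it adds $p_j$ to $x_s$ and puts $j$ into $S$.
\item If the other entry has been read and $j\in S$, the arc removes $j$ from $S$.
\item If the other entry has been read and $j\notin S$, there are three options. The arc leaves $j$ unassigned, or assigns it to $s$ and adds $p_j$ to $x_s$, or assigns it to a side $s'$ with $\lambda_j<s'<\rho_j$ and adds $p_j$ to $y_{s'}$.
\end{itemize}
The arc exists only if it leads to a state with $x_s\le\delta_s(\theta_s)$. It has weight $w_j$ if it assigns $j$, and weight zero otherwise. A state is \emph{final} if all sides are finished and the total loads $x_s+y_s$ satisfy~\eqref{eq:v2}.

\begin{lemma}\label{lem:path}
The maximum weight of a path from the initial state to a final state equals the maximum total weight of the domain of a valid assignment.
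\end{lemma}

\begin{proof}
A path assigns each job at most once, because a job assigned at its first entry stays in $S$ until its second entry is read. After the $\theta$-th entry of $L_s$ has been read, we have $x_s=\ell_s(\theta)$. So the arcs enforce~\eqref{eq:v1} and the final state enforces~\eqref{eq:v2}. Thus the path defines a valid assignment of the same weight.

Conversely, take an optimal valid assignment and apply Lemma~\ref{lem:scan}. Follow the resulting scan. If $\varphi(j)\in\{\lambda_j,\rho_j\}$, assign $j$ when its entry on side $\varphi(j)$ is read. Assign every other job of the domain when its second entry is read. Then $S$ is always the set of pending jobs, so $|S|\le2\tau P$, and we obtain a path of the same weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For every frame, compute a heaviest path to a final state and add the weight of the frame. By Lemmas~\ref{lem:assign} and~\ref{lem:path}, the best result is the optimum, and the path yields an optimal schedule. There are at most $(nP+1)^\tau$ frames. Each has at most
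\[
(n+1)^{2\tau}\,(nP+1)^{4\tau}\,(n+1)^{2\tau P}
\]
states, and each state has $O(\tau^2)$ outgoing arcs. This gives the stated running time; it is $n^{O(\tau P)}$ because $P\le n^P$ for $n\ge2$.

For unary input $I$, a nondeterministic algorithm guesses the piercing points and the frame, and then guesses a path, which has at most $2n$ arcs. It stores only the points, the frame, the current state, and the weight collected so far. Ranks are recomputed by counting when they are needed. This takes polynomial time and $O(\tau P\log|I|)$ bits.
\end{proof}

\section{\boldmath Feasibility for $\tau=1$ and $p_\#=2$}\label{sec:two}

Theorem~\ref{thm:hard1} uses three processing times, whereas two suffice for hardness when $\tau$ is unbounded~\cite{EW}. We show that the third one is needed when the windows share a point.

\begin{theorem}\label{thm:two}
Feasibility can be decided in polynomial time for instances with $\tau=1$ and $p_\#\le2$, even if all numbers are encoded in binary.
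\end{theorem}

Let the processing times lie in $\{p,q\}$, with $p\ne q$. By starting every job as early as possible, we may assume that all starting times have the form $r_j+ip+i'q$ with $0\le i,i'\le n$. So only polynomially many frames have to be considered.

Fix one of them and use the notation of Section~\ref{sec:alg}. There are two sides, every job of $J$ is in both lists, and condition~\eqref{eq:v2} is void. For $e\in\{p,q\}$, let $n^e(\theta,\theta')$ be the number of jobs $j\in J$ with $p_j=e$, $\rk_1(j)\le\theta$, and $\rk_2(j)\le\theta'$.

We introduce integer variables $x^e_s(\theta)\in\{0,\dots,n\}$ for $e\in\{p,q\}$, $s\in\{1,2\}$, and $1\le\theta\le|J|$, and we put $x^e_s(0)=0$. For all $e$, $s$, and $1\le\theta,\theta'\le|J|$, we require
\begin{align}
x^e_s(\theta-1)&\le x^e_s(\theta),\label{eq:t1}\\
p\cdot x^p_s(\theta)+q\cdot x^q_s(\theta)&\le\delta_s(\theta),\label{eq:t2}\\
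x^e_1(\theta)+x^e_2(\theta')&\ge n^e(\theta,\theta').\label{eq:t3}
\end{align}

\begin{lemma}\label{lem:hall}
This system has a solution if and only if there is a valid assignment with domain $J$.
\end{lemma}

\begin{proof}
Given such an assignment, let $x^e_s(\theta)$ count the jobs on side $s$ with processing time $e$ and rank at most $\theta$. This satisfies all constraints.

Conversely, take a solution and fix $e$. By~\eqref{eq:t1}, we can create $x^e_s(\theta)-x^e_s(\theta-1)$ \emph{slots} with index $\theta$ on side $s$. A job $j$ with $p_j=e$ may use any slot on a side $s$ whose index is at most $\rk_s(j)$. Consider a nonempty set $B$ of such jobs, and let $\theta$ and $\theta'$ be their largest ranks on the two sides. Together they may use $x^e_1(\theta)+x^e_2(\theta')$ slots, which is at least $|B|$ by~\eqref{eq:t3}. By Hall's theorem, all jobs can be matched to distinct slots.

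Assign each job to the side of its slot. Then at most $x^e_s(\theta)$ jobs on side $s$ have processing time $e$ and rank at most $\theta$. So~\eqref{eq:t2} implies~\eqref{eq:v1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemmas~\ref{lem:assign} and~\ref{lem:hall}, it suffices to solve the system for each of the polynomially many frames. Every constraint is a linear inequality in at most two variables with range $\{0,\dots,n\}$. Such systems reduce to \textsc{2-SAT}~\cite{HMNT}, as follows.

Introduce a Boolean variable for each statement $x\ge i$, together with the implications $(x\ge i+1)\Rightarrow(x\ge i)$. For each pair of values that violates an inequality, add the clause stating that one of the two variables lies strictly beyond its value, in the direction that helps to satisfy the inequality. The formula has polynomial size, and its satisfying assignments correspond to the solutions of the system.
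\end{proof}

\section{Conclusion}

For bounded processing times, \Prob{} is polynomial as soon as the number of pairwise disjoint windows is bounded, regardless of the number of distinct dates. For unbounded processing times, it is strongly $\mathsf{NP}$-hard even if all windows share a point. The following questions remain.
\begin{itemize}
\item Our lower bounds treat $\tau$ and $\pmax$ separately and do not show that their product is needed. Is there an algorithm with running time $f(\tau,\pmax)\,n^{O(\tau+\pmax)}$?
\item The processing times in Theorem~\ref{thm:hard2} are large constants, with $\pmax=40\cdot7^7$. Is feasibility $\mathsf{W}[1]$-hard parameterized by $\tau$ already for processing times in $\{2,3\}$?
\item Does Theorem~\ref{thm:two} extend to every constant $\tau$, or to minimizing the weighted number of tardy jobs?
\end{itemize}

\end{document}
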